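# A short proof, with corrections, of the rate of a zeroth-order randomized block method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shanbhag and Yousefian proposed a zeroth-order randomized block method for minimizing an expectation-valued Lipschitz function over a product of convex sets. They stated a rate and complexity theorem for the residual of the $\eta$-smoothed problem. That theorem is false as printed, and we prove a corrected version by evaluating one projection inequality at two points. (i) The expected squared residual is $\mathcal O(1/K)$ for every stepsize below $2/L$, where $L$ is the sharp smoothness constant of the smoothed objective. For Lipschitz samples, this gives the announced $\mathcal O(\eta^{-1}\epsilon^{-2})$ projections and $\mathcal O(\eta^{-2}\epsilon^{-4})$ function evaluations. (ii) Three examples show that neither the stepsize threshold nor the powers of $\eta$ in the corrected theorem can be improved.

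## I. Introduction

We study the problem

$$\min_{x\in\mathcal X}\ f(x)\triangleq\mathbb E[\tilde f(x,\omega)],\qquad \mathcal X\triangleq\prod_{i=1}^b\mathcal X_i\subseteq\mathbb R^n, \tag{1}$$

where each $\mathcal X_i$ is closed and convex, $f$ is Lipschitz, and only values of $\tilde f$ are available. The method of Shanbhag and Yousefian [1] takes projected steps on a smoothing of $f$, one random block at a time. Three lines of work bear on its analysis.

*(a) Projected stochastic gradient methods.* The standard nonconvex analysis is due to Ghadimi, Lan and Zhang [2] and, for blocks, to Dang and Lan [3]. It bounds a sampled residual and then transfers the bound to the true residual. We borrow its averaging over blocks and its treatment of the noise cross term. Comparing a noisy step with an exact one is an idea of Reddi et al. [4].

*(b) Zeroth-order methods.* The smoothing facts used below are known [5, 6, 7], and we reprove them. Yu and Ho [8] treat block methods for smooth objectives. The closest successor of [1] is [9], which has one block, assumes Lipschitz samples, and still passes through a sampled residual. Other methods for constrained nonsmooth problems, without blocks, appear in [10, 11].

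*(c) Normal maps.* One refinement below uses Robinson's normal map [12], which Qiu, Jiang and Milzarek [13] apply to stochastic methods. Its potential function is a form of Toland's dual [14].

*Motivation.* The proof of [1, Theorem 1] uses three error sequences, a reformulation of the block step, and two residuals. It also contains three errors:

- Its Lemma 3 treats the block errors within a mini-batch as uncorrelated, although they share one block index.
- The same lemma uses Lipschitz continuity of $\tilde f(\cdot,\omega)$, which is assumed only of $f$.
- The powers of $\eta$ are not carried correctly into the statement.

Both parts of that theorem fail as a result, so it cannot be proved verbatim.

> *The aim is to find the correct form of the theorem and to prove it with as little machinery as possible.*

*Contributions.*

(i) *A short proof.* Lemmas 1–3 and Theorem 1 give the corrected rate and complexity. They use one error sequence and no sampled residual, and they treat all residual parameters $\beta\ge1/\gamma$ at once. No result of [1] is used.

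(ii) *Comparison and sharpness.* Proposition 1 removes a factor $b$ from the constant, and is not needed for the rate or the complexity. Corollary 1 recovers the explicit inequality of [1], in one range of $b$ only up to an absolute constant. Proposition 2 gives the counterexamples.

**Notation.** We write $\Pi$ for the Euclidean projection onto $\mathcal X$, $\mathcal N_{\mathcal X}$ for the normal cone, and $P_i$ for the orthogonal projector onto the $i$th block of coordinates. The unit ball is $\mathbb B$, and $u$ is uniform on the unit sphere, with first coordinate $u_1$. We assume $f^*\triangleq\inf_{\mathcal X}f>-\infty$.

## II. Stationarity and smoothing

Let $f$ be $L_0$-Lipschitz on $\mathcal X+\eta_0\mathbb B$, and fix $0<\eta\le\eta_0$. We extend $f$ to $\mathbb R^n$ with the same constant, by $x\mapsto\inf_{y\in\mathcal X+\eta_0\mathbb B}\{f(y)+L_0\|x-y\|\}$. Let $f_\eta(x)$ be the average of $f$ over $x+\eta\mathbb B$. Then $f_\eta$ is $L_0$-Lipschitz and $|f_\eta-f|\le L_0\eta$.

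**Definition 1 (Residual).** For $\beta>0$, let $G_{\eta,\beta}(x)\triangleq\beta\big(x-\Pi[x-\tfrac1\beta\nabla f_\eta(x)]\big)$.

**Lemma 1 (Smoothing).** We have $\nabla f_\eta(x)=\frac n\eta\mathbb E[f(x+\eta u)u]$. This gradient is Lipschitz with constant

$$L\triangleq\frac{n\,m_nL_0}{\eta},\qquad\text{where } m_n\triangleq\mathbb E|u_1|\le\frac1{\sqrt n}.$$

*Proof.* For $f\in C^1$ the formula is the divergence theorem. The general case follows by mollifying $f$, since the averages and the right sides converge uniformly. For a unit vector $w$, the formula gives

$$w^T(\nabla f_\eta(x)-\nabla f_\eta(y))\le\tfrac n\eta L_0\|x-y\|\,\mathbb E|w^Tu|=L\|x-y\|.$$

Finally, $m_n^2\le\mathbb E u_1^2=1/n$. ∎

## III. A randomized zeroth-order algorithm

We use the assumptions of [1], imposed at the points that the method can query.

**Assumption 1 (Problem properties).** Each $\mathcal X_i$ is nonempty, closed and convex. On $\mathcal X+\eta_0\mathbb B$, the function $f$ is $L_0$-Lipschitz, and $\tilde f(x,\omega)$ has mean $f(x)$ and variance at most $\nu^2$.

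**Assumption 2 (Independence).** All the random draws below are independent.

We say that the *samples are Lipschitz* if, in addition, $\mathbb E|\tilde f(x,\omega)-\tilde f(y,\omega)|^2\le L_0^2\|x-y\|^2$ on $\mathcal X+\eta_0\mathbb B$. Set

$$\sigma^2\triangleq n^2\big(L_0^2+4\nu^2/\eta^2\big),\qquad\text{or }\ \sigma^2\triangleq n^2L_0^2\ \text{ if the samples are Lipschitz.}$$

**Algorithm 1 (VR-RB-ZO [1]).** Choose $x_0\in\mathcal X$, $\gamma>0$, $\lambda\in(0,1)$ and batch sizes $N_k$. For $k=0,\dots,K-1$:

1. Draw $N_k$ copies $(u_{j,k},\omega_{j,k})$ of $(u,\omega)$, and set
$$g_{j,k}=\tfrac n\eta\big(\tilde f(x_k+\eta u_{j,k},\omega_{j,k})-\tilde f(x_k,\omega_{j,k})\big)u_{j,k},\qquad g_k=\tfrac1{N_k}\textstyle\sum_j g_{j,k}.$$
2. Draw $i_k$ uniformly from $\{1,\dots,b\}$, and set
$$x_{k+1}=x_k-P_{i_k}d_k,\qquad d_k\triangleq x_k-\Pi[x_k-\gamma g_k].$$

Return $x_R$, where $R$ is uniform on $\{\ell,\dots,K\}$ and $\ell\triangleq\lceil\lambda K\rceil$.

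Since $\mathcal X$ is a product, step 2 needs only block $i_k$ of $g_k$ and one projection onto $\mathcal X_{i_k}$. Let $\mathbb E_k$ denote expectation given the draws before iteration $k$, and put $e_k\triangleq g_k-\nabla f_\eta(x_k)$.

**Lemma 2 (Moments).** We have $\mathbb E_k e_k=0$ and $\mathbb E_k\|e_k\|^2\le\sigma^2/N_k$.

*Proof.* Lemma 1 and $\mathbb Eu=0$ give $\mathbb E_kg_{j,k}=\nabla f_\eta(x_k)$. Given $x_k$ and $u_{j,k}$, the difference of the two sampled values has mean at most $L_0\eta$ in absolute value and standard deviation at most $2\nu$. For Lipschitz samples, its second moment is at most $L_0^2\eta^2$. In both cases $\mathbb E_k\|g_{j,k}\|^2\le\sigma^2$. The $g_{j,k}$ are conditionally independent, so the claim follows. ∎

## IV. Convergence and rate analysis

The scalar $g_k^Td_k$ controls both the decrease of $f_\eta$ and the residual.

**Lemma 3 (One step).** Let Assumptions 1 and 2 hold, let $\delta\triangleq1-\gamma L/2>0$, and let $\beta\ge1/\gamma$. Then

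$$\mathbb E_kf_\eta(x_{k+1})\le f_\eta(x_k)-\frac\delta b\,\mathbb E_k[g_k^Td_k]+\frac{\gamma\sigma^2}{bN_k}, \tag{2}$$

$$\mathbb E_k[g_k^Td_k]\ge\frac3{4\beta}\|G_{\eta,\beta}(x_k)\|^2. \tag{3}$$

*Proof.* We drop the index $k$. Since $x-d$ is the projection of $x-\gamma g$,

$$\gamma g^Td\ \ge\ \gamma g^Tp+\|d\|^2-d^Tp\qquad\text{whenever }x-p\in\mathcal X. \tag{4}$$

First take $p=0$, which gives $\|d\|^2\le\gamma g^Td$. Since $\nabla f_\eta$ is $L$-Lipschitz and $i_k$ is uniform and independent of $d$,

$$\mathbb E_kf_\eta(x_{k+1})-f_\eta(x)\le\tfrac1b\mathbb E_k\big[-\nabla f_\eta(x)^Td+\tfrac L2\|d\|^2\big]\le\tfrac1b\mathbb E_k\big[-\delta g^Td+e^Td\big].$$

Let $\bar d=x-\Pi[x-\gamma\nabla f_\eta(x)]$. Then $\mathbb E_k[e^Td]=\mathbb E_k[e^T(d-\bar d)]\le\gamma\mathbb E_k\|e\|^2$, because $\Pi$ is nonexpansive. This proves (2).

Next take $p=G_{\eta,\beta}(x)/\beta$. This is the step produced by the exact gradient and stepsize $1/\beta$, so the first case gives $\nabla f_\eta(x)^Tp\ge\beta\|p\|^2$. It depends only on $x$, and $\|d\|^2-d^Tp\ge-\|p\|^2/4$. Hence (4) yields

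$$\mathbb E_k[g^Td]\ge\nabla f_\eta(x)^Tp-\tfrac1{4\gamma}\|p\|^2\ge\tfrac34\beta\|p\|^2,$$

which is (3). ∎

**Theorem 1 (Rate and complexity).** Let Assumptions 1 and 2 hold, let $\gamma<2/L$, and let $N_k=\lceil1+(k+1)/\eta^a\rceil$ with $a\ge0$. Put $c_\lambda\triangleq\frac12-\ln\lambda$ and

$$A\triangleq\mathbb Ef(x_\ell)-f^*+2L_0\eta,\qquad B\triangleq A+\tfrac\gamma b\sigma^2c_\lambda\eta^a.$$

(i) For every $K\ge1$ and every $\beta\ge1/\gamma$, including $\beta=b/\gamma$,

$$\mathbb E\|G_{\eta,\beta}(x_R)\|^2\le\frac{4b\beta B}{3\delta(1-\lambda)K}.$$

(ii) Suppose that $f$ is bounded on $\mathcal X$, that $\eta,\epsilon\le1$, and that $\gamma$ is a fixed multiple of $\eta$. Then $\mathbb E\|G_{\eta,b/\gamma}(x_R)\|\le\epsilon$ is reached with

$$K_\epsilon=\mathcal O\big((\eta^{-1}+\sigma^2\eta^a)\epsilon^{-2}\big)\ \text{ projections and }\ \mathcal O(\eta^{-a}K_\epsilon^2)\ \text{ evaluations.}$$

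These are $\mathcal O(\eta^{-1}\epsilon^{-2})$ and $\mathcal O(\eta^{-a-2}\epsilon^{-4})$ for every $a\ge1$, and for every $a\ge0$ if the samples are Lipschitz.

As in [1], the $\mathcal O$-notation tracks only $\eta$ and $\epsilon$. Boundedness of $f$ serves only to make $A=\mathcal O(1)$, which [1] also takes for granted.

*Proof.* (i) Define $x_{K+1}$ by running one more step. We have

$$S\triangleq\sum_{k=\ell}^K\frac{\sigma^2}{N_k}\le\sigma^2\eta^a\Big(\frac1{\ell+1}+\ln\frac{K+1}{\ell+1}\Big)\le\sigma^2c_\lambda\eta^a.$$

Summing (2) and using $|f_\eta-f|\le L_0\eta$, we obtain

$$\frac\delta b\sum_{k=\ell}^K\mathbb E[g_k^Td_k]\le A+\frac\gamma bS\le B. \tag{5}$$

Now apply (3) and divide by $K-\ell+1\ge(1-\lambda)K$.

(ii) Here $\delta$ is constant and $B/\gamma=\mathcal O(\eta^{-1}+\sigma^2\eta^a)$, so (i) and Jensen's inequality give $K_\epsilon$. The number of evaluations is $2\sum_{k<K}N_k\le2K(2+K\eta^{-a})$. Finally, $\sigma^2=\mathcal O(\eta^{-2})$ in general, and $\sigma^2=\mathcal O(1)$ for Lipschitz samples. ∎

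This completes the main proof. At $\beta=b/\gamma$, the constant in (i) grows like $b^2/\gamma$, while [1] states $b/\gamma$. The following refinement closes that gap, and does so for all $\beta$ at once.

**Proposition 1 (Dependence on $b$).** In the setting of Theorem 1(i),

$$\mathbb E\Big[\sup_{\beta>0}\|G_{\eta,\beta}(x_R)\|^2\Big]\le\frac{C\,bB}{\gamma(1-\lambda)K},$$

where $C=4$ if $\gamma L\le1/8$, and $C=1400/\delta$ otherwise.

*Proof.* We record the normal vectors produced by the projections. Set $z_\ell=0$ and $z_{k+1}=z_k+P_{i_k}(d_k/\gamma-g_k-z_k)$. Since $d_k/\gamma-g_k\in\mathcal N_{\mathcal X}(x_k-d_k)$ and $\mathcal X$ is a product, $z_k\in\mathcal N_{\mathcal X}(x_k)$. Put $r_k=\nabla f_\eta(x_k)+z_k$. From $x_k=\Pi[x_k+z_k/\beta]$ and nonexpansiveness, $\|G_{\eta,\beta}(x_k)\|\le\|r_k\|$ for every $\beta$.

Let $\mu=\gamma$ if $\gamma L\le1/8$, and $\mu=\gamma/16$ otherwise, so that $\mu L\le1/8$. The points $w_k=x_k+\mu z_k$ satisfy $\Pi[w_k]=x_k$ and

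$$w_{k+1}=w_k-\mu P_{i_k}(r_k+q_k),\qquad q_k\triangleq e_k+\big(\tfrac1\mu-\tfrac1\gamma\big)d_k.$$

We follow this unconstrained recursion with the potential

$$V(w)\triangleq\max_{y\in\mathbb R^n}\Big\{f_\eta(y)-\tfrac1{2\mu}\|y-w\|^2\Big\}+\tfrac1{2\mu}\operatorname{dist}(w,\mathcal X)^2.$$

Taking $y=x_k$ gives $V(w_k)\ge f_\eta(x_k)$. Lipschitz continuity gives $V(w_\ell)\le f_\eta(x_\ell)+\mu L_0^2/2$. Moreover $\mu L_0^2/2\le L_0\eta/16\le A/32$, since $nm_n\ge n\mathbb Eu_1^2=1$. Hence

$$\mathbb E[V(w_\ell)-V(w_{K+1})]\le\tfrac{33}{32}A.$$

Drop the index $k$. The maximand is strongly concave with modulus $7/(8\mu)$. Let $\bar y$ be its maximizer at $w$, and put $s=(\bar y-x)/\mu$. Optimality gives $s=\nabla f_\eta(\bar y)+z$. Thus $\|s-r\|\le\|s\|/8$, and so $\|s-r\|\le\|r\|/7$. For any $h$, the bound $\operatorname{dist}(w+h,\mathcal X)\le\|w+h-x\|$ and strong concavity give

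$$V(w+h)-V(w)\le\max_y\Big\{\tfrac1\mu h^T(y-x)-\tfrac7{16\mu}\|y-\bar y\|^2\Big\}=s^Th+\tfrac4{7\mu}\|h\|^2.$$

Substitute $h=-\mu P_{i_k}(r+q)$, average over $i_k$, and use $s^Tr\ge\frac67\|r\|^2$. This yields

$$\mathbb E_kV(w_{k+1})\le V(w)-\tfrac\mu b\,\mathbb E_k\Big[\tfrac27\|r\|^2+(s-\tfrac87r)^Tq-\tfrac47\|q\|^2\Big].$$

If $\mu=\gamma$, then $q=e$ and the middle term has mean zero. Summing over $k=\ell,\dots,K$ gives

$$\textstyle\sum_k\mathbb E\|r_k\|^2\le\frac72\cdot\frac{33}{32}\,bA/\gamma+2S\le4bB/\gamma.$$

If $\mu=\gamma/16$, we use $\|s-\frac87r\|\le\frac27\|r\|$ to bound the bracket below by $(\|r\|^2-5\|q\|^2)/7$. Also,

$$\|q\|^2=\|e+15d/\gamma\|^2\le16\|e\|^2+240\,g^Td/\gamma.$$

By (5), $\sum_k\mathbb E\|q_k\|^2\le256\,bB/(\delta\gamma)$. Therefore

$$\textstyle\sum_k\mathbb E\|r_k\|^2\le\big(112\cdot\frac{33}{32}+1280\big)\,bB/(\delta\gamma)\le1400\,bB/(\delta\gamma).$$

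In both cases, divide by $K-\ell+1\ge(1-\lambda)K$. ∎

We can now compare with [1]. Put $\theta\triangleq nL_0\gamma/(b\eta)$ and $T\triangleq n^2(\nu^2+L_0^2\eta^2)c_\lambda\eta^{a-2}$. Part (i) of its theorem asserts, for all $\theta<1$, that

$$\mathbb E\|G_{\eta,b/\gamma}(x_R)\|^2\le\frac{4b\,\big(A+3(3b-2)T\big)}{(1-\theta)\gamma(1-\lambda)K}, \tag{6}$$

with a further nonnegative term in the numerator that we do not need. We have written $\eta^{a-2}$, as in the proof in [1], where the statement prints $\eta^{2-a}$. That proof also discards a factor $\gamma/b$, so we compare under $\gamma\le b$. This condition is automatic when $\eta\le nL_0$.

**Corollary 1 (The inequality of [1]).** Let Assumptions 1 and 2 hold, with $N_k$ as in Theorem 1, $\theta<1$ and $\gamma\le b$.

(i) Algorithm 1 satisfies (6) if $b\le3$ or $b\le\sqrt n/8$. For every $b\le2\sqrt n$, it satisfies (6) with the right side multiplied by $350$.

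(ii) Suppose each sample draws its own uniform block index $i_{j,k}$, so that the block errors are uncorrelated as [1] presumes, and

$$x_{k+1}=\Pi\Big[x_k-\tfrac\gamma{N_k}\textstyle\sum_jP_{i_{j,k}}g_{j,k}\Big].$$

Then (6) holds for every $b$.

*Proof.* (i) We have $B\le A+4T$ and $\gamma L=\theta\,bm_n\le\theta b/\sqrt n$. Thus $\delta\ge1-\theta$ when $b\le2\sqrt n$, which includes $b\le3$ because $b\le n$. For $b\le3$, apply Theorem 1(i) and $4b/3\le3(3b-2)$. For $b\ge4$, apply Proposition 1 and $4\le3(3b-2)$, noting that $b\le\sqrt n/8$ gives $\gamma L\le1/8$.

(ii) This is the one-block method with stepsize $\gamma/b$ and unbiased estimates $bP_{i_{j,k}}g_{j,k}$, whose second moment is at most $b\sigma^2$. Theorem 1 uses the estimates only through Lemma 2. It therefore applies with $(b,\gamma,\sigma^2)$ replaced by $(1,\gamma/b,b\sigma^2)$. Take $\beta=b/\gamma$, and use $\delta\ge1-\theta$, $B\le A+4bT$ and $4b/3\le3(3b-2)$. ∎

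Part (ii) of the theorem in [1] takes $\gamma=b\eta/(2nL_0)$ and asserts $K_\epsilon=\mathcal O(\eta^{-1+\max\{a-2,0\}}\epsilon^{-2})$, with $\mathcal O(\eta^{-a}K_\epsilon^2)$ evaluations. This stepsize is below $2/L$ when $bm_n<4$, for instance when $b<4\sqrt n$. Theorem 1(ii) then proves the assertion for $1\le a\le2$, and for $0\le a\le2$ if the samples are Lipschitz. We show next that it fails when $bm_n>4$, when $a>2$, and when $a<1$ under Assumption 1 alone.

**Proposition 2 (Sharpness).** Let $N_k$ be as in Theorem 1.

(i) For any block partition and any $\gamma>2/L$, there is a noiseless convex problem on a box for which $\inf_K\mathbb E\|G_{\eta,b/\gamma}(x_R)\|>0$.

For the next two parts, let $n=b=L_0=1$, $\mathcal X=[-1,1]$, $f(x)=|x|$ and $x_0=1$. Let $\eta\le1$, $\gamma=\eta/2$ and $\epsilon<1/2$, and suppose that $\mathbb E|G_{\eta,1/\gamma}(x_R)|\le\epsilon$.

(ii) If $\tilde f=f$, then $K>2/\eta-2$.

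(iii) For a suitable $\tilde f$ satisfying Assumption 1, $K\ge\nu^2\eta^{a-2}/(16\epsilon^2)-3$.

*Proof.* (i) Write $t$ for the first coordinate of $x$. Take $\tilde f=f=L_0|t|$, $\mathcal X=[-h,h]^n$ and $x_0=(h,0,\dots,0)$. At $t=\pm h$, the first coordinate of $g_{j,k}$ is distributed as $\pm Z$, where

$$Z=\tfrac{nL_0}\eta\big(|h+\eta u_1|-h\big)u_1,\qquad|Z|\le nL_0.$$

Since $u_1$ is symmetric, dominated convergence gives

$$\frac{\mathbb EZ}h=\frac{nL_0}\eta\,\mathbb E\Big[\frac{|h+\eta u_1|-|\eta u_1|}h\,u_1\Big]\longrightarrow L\qquad\text{as }h\downarrow0.$$

Fix $h$ with $\gamma\mathbb EZ>2h$. When the first block is selected, $t$ jumps from $\pm h$ to $\mp h$ unless an average of $N_k$ copies of $Z$ falls below $2h/\gamma$. By Hoeffding's inequality, this has probability at most $\exp(-cN_k)$ for some $c>0$. Selecting another block leaves $t$ unchanged.

Hence $|t|=h$ forever with probability at least $\prod_k(1-\exp(-cN_k))>0$. On that event, every iterate has residual norm at least $\min\{2hb/\gamma,\mathbb EZ\}\ge2h/\gamma$.

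(ii) On $\mathcal X$ we have $G_{\eta,1/\gamma}(x)=f_\eta'(x)=\max\{-1,\min\{1,x/\eta\}\}$. Since $|g_k|\le1$, we get $x_k\ge1-k\eta/2\ge\eta$ for $k\le2/\eta-2$. The residual equals $1$ at all these iterates.

(iii) Let $\omega=(\omega',\omega'')$ be standard Gaussian, and set

$$\tilde f(x,\omega)=|x|+\nu\big(\omega'\cos(\pi x/\eta)+\omega''\sin(\pi x/\eta)\big).$$

The noise has variance $\nu^2$ and changes sign under $x\mapsto x\pm\eta$. Given $x_k$ and the directions, $x_k-\gamma g_k$ is therefore Gaussian with standard deviation $\nu/\sqrt{N_k}$. Bounding its density, and using $R\ge1$, gives

$$\mathbb P\big(|G_{\eta,1/\gamma}(x_R)|<2\epsilon\big)=\mathbb P\big(|x_R|<2\epsilon\eta\big)\le2\epsilon\eta\sqrt{N_K}/\nu.$$

By Markov's inequality, the left side is at least $1/2$. Thus $2+(K+1)\eta^{-a}\ge N_K\ge\nu^2/(16\epsilon^2\eta^2)$, which gives the claim. ∎

**Remark 1.** (i) A standard Gaussian vector is its norm times an independent copy of $u$, so $m_n\ge\sqrt{2/(\pi n)}$. The range $\theta<1$ therefore contains nonconvergent stepsizes once $b>\sqrt{2\pi n}$, and there (6) fails with any constant. The stepsize $b\eta/(2nL_0)$ itself is nonconvergent for $b=n\ge26$.

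(ii) Parts (ii) and (iii) of Proposition 2 show that both powers of $\eta$ in $K_\epsilon=\mathcal O((\eta^{-1}+\eta^{a-2})\epsilon^{-2})$ are necessary. The oracle in (iii) depends on $\eta$, but $f$, $\mathcal X$, $L_0$ and $\nu$ do not. At $a=0$, that example also rules out the printed exponent $\eta^{2-a}$.

(iii) If $\gamma<2/L$ and the batch sizes instead satisfy $\sum_k1/N_k<\infty$, then (2) and (3) give $\mathbb E\sum_k\|G_{\eta,b/\gamma}(x_k)\|^2<\infty$. The residual then tends to zero almost surely.

## V. Concluding remarks

The corrected rate and complexity of the method of [1] follow from the projection inequality (4), evaluated at zero and at an exact projected gradient step. The restrictions added to the printed theorem are forced. The method can fail to converge above $\gamma=2/L$, no batch exponent removes the factor $\eta^{-1}$, and for $a<1$ the announced complexity needs more than bounded variance.

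Two points remain unsettled. We do not treat the borderline stepsize $\gamma=2/L$. For Algorithm 1 with $b>\max\{3,\sqrt n/8\}$ and $1/8<\gamma L<2$, we obtain a bound of the form (6) only with $\delta$ in place of $1-\theta$ and with a larger absolute constant.
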